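# SHARP PERFORMANCE LIMITS FOR FAST LOCAL STABILIZATION OF GENERIC UNDERACTUATED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note determines, up to constant factors, the best trade-off between basin radius, settling time and control effort for a generic underactuated mechanical system. The system is linearly controllable and has no friction in the unactuated directions. The operating range is small and fixed, and the settling time tends to zero. The signs of the centrifugal forces decide between two alternatives. Either linear control laws are optimal up to logarithmic factors, or, for a suitable effort bound, a discontinuous feedback beats every linear law by a power of the settling time. For a ball balanced on a beam away from the pivot, linear and matching laws are both nearly optimal. For the inverted pendulum cart, linear laws are not.

**Keywords:** Nonlinear control, mechanical systems, performance limits

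## 1. THE PERFORMANCE OF A CONTROL LAW

Andreev *et al.* (2000a) name three goals for a stabilizing law: a large basin, a short settling time and a small effort. They ask how to quantify performance and how to come close to the optimum. They also expect that nonlinear laws can outperform linear ones. This note treats these questions in the limit of short settling time.

Let $Q$ be an $n$-dimensional configuration space with metric $g$, potential $V$ and dissipation $c$. Let $P$ be the $g$-orthogonal projection onto the unactuated directions. All data are smooth. The equation of motion is

$$\nabla_{\dot\gamma}\dot\gamma+c(\dot\gamma)+\operatorname{grad}V=f,\qquad P(f)=0. \tag{1}$$

A feedback is a *matching law* if, for some $\widehat g,\widehat c,\widehat V$, the closed loop is

$$\widehat\nabla_{\dot\gamma}\dot\gamma+\widehat c(\dot\gamma)+\widehat{\operatorname{grad}}\,\widehat V=0. \tag{2}$$

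The following assumptions hold throughout.

- The map $c$ is linear in the velocity, and $Pc=0$.
- The kernel of $P$ has a frame $Y=(Y_1,\dots,Y_m)$, where $1\le m<n$. We write $f=Y(u_*+u)$. The constant input $u_*$ holds the system at rest at the origin of a fixed coordinate system $q$.
- The linearization at this equilibrium is controllable.

In coordinates, with state $x=(q,\dot q)$,

$$\ddot q=-\Gamma(q)(\dot q,\dot q)+F_0(q)+Y(q)\big(u+C(q)\dot q\big),\qquad F_0(0)=0. \tag{3}$$

Auckly and Kapitanski (2000) pose the problem of estimating the radius of the set of states that are stabilized without leaving an operating range. We use a version of this radius that includes time and effort. Fix a range $|q|\le\varepsilon$. Given $T>0$ and $0<U\le\infty$, call a motion on $[0,T]$ with bounded measurable input *good* if

$$|u(t)|\le U,\qquad |q(t)|\le\varepsilon,\qquad |x(T)|\le\tfrac12|x(0)|.$$

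Let $R(T,U)$ be the supremum of those $r\le\varepsilon$ for which a good motion starts at every state with $|x|\le r$. This number bounds the performance of every controller, including time-varying and dynamic ones.

Define $R_{\rm stat}$ in the same way, but require that a single static state feedback produce the motions. The feedback may be discontinuous, in which case all its Carathéodory solutions from the ball must be good. Define $R_{\rm lin}$ and $R_{\rm mat}$ by restricting to linear laws $u=Kx$ and to matching laws. By iteration, the ball lies in the basin of attraction of any such law.

The answer depends on a few integers. Put $A=DF_0(0)$, $G=Y(0)$ and

$$D_0=0,\qquad D_i=\operatorname{Im}\,[\,G,AG,\dots,A^{i-1}G\,].$$

By controllability there is a least $\nu\ge2$ with $D_\nu=\mathbb R^n$. The *centrifugal form* is the vector-valued quadratic form

$$B(b)=-(\nabla_{Yb}Yb)(0),\qquad b\in\mathbb R^m .$$

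Let $d_-$ be the largest $i\ge1$ such that $\xi B$ is positive definite for some covector $\xi$ vanishing on $D_i$. Define $d_+$ in the same way, with $\xi\neq0$ and $\xi B$ positive semidefinite. In either case the value is $0$ if there is no such $i$. Thus $0\le d_-\le d_+\le\nu-1$.

Call the system *generic* if $\dim D_i=\min(im,n)$ for all $i$ and $d_-=d_+$. We then write $d$ for the common value. These conditions are open and dense (Lemma 5).

In all statements, $\varepsilon$ is fixed and sufficiently small, and then $T$ is sufficiently small. The constants implied by $\lesssim$ and $\asymp$ do not depend on $T$ or $U$.

**Theorem 1.** *For all $0<U\le\infty$,*

$$\min\{T^{4d_+},\,UT^{2\nu}+U^2T^4\}\lesssim R_{\rm stat}\le R\lesssim\min\{T^{4d_-},\,UT^{2\nu}+U^2T^4\}.$$

*In particular, for a generic system,*

$$R(T,U)\asymp R_{\rm stat}(T,U)\asymp\min\{T^{4d},\;UT^{2\nu}+U^2T^4\}. \tag{4}$$

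The term $UT^{2\nu}$ is what the linearized model predicts. The term $U^2T^4$ is gained by using centrifugal forces. When $d\ge1$, the term $T^{4d}$ is a speed limit imposed by the same forces, and no amount of torque removes it.

The proof steers the states exactly to rest. So for a generic system and a fixed finite $U$, the worst minimal time from the ball of radius $r$ is of order $r^{1/(4\max(d,1))}$. The linearized model predicts $r^{1/(2\nu)}$, which can be wrong in either direction.

**Theorem 2.** *For all $U$,*

$$|\log T|^{4-4\nu}\min\{T^{4\nu-4},UT^{2\nu}\}\lesssim R_{\rm lin}\lesssim UT^{2n/m}. \tag{5}$$

*For a generic system exactly one of the following holds.*

*(i) $d=\nu-1$. Then $R_{\rm lin}\gtrsim|\log T|^{4-4\nu}R$ for all $U$.*

*(ii) $d<\nu-1$. Then for $U=T^{2d-2}$ we have $R_{\rm lin}\lesssim T^{2(n/m-d-1)}R_{\rm stat}$, and the exponent is positive.*

*Every generic system with one actuator satisfies (i). If $m\ge2$, both alternatives occur on nonempty open sets.*

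Symmetric equilibria, such as an upright pendulum, are often not generic. Theorem 3 in Section 4 covers all analytic systems with two degrees of freedom that meet the standing assumptions, for efforts up to a small multiple of $T^{-2}$. It also treats matching laws.

Several lines of earlier work are related. For linear systems, the cost of fast control was found by Seidman (1988) and Seidman and Yong (1996). The shrinking of basins under high-gain feedback is described by Kokotović and Marino (1986) and Sussmann and Kokotović (1991). Barbu *et al.* (1997) identify the centrifugal force as the critical nonlinearity of the ball and beam.

The form $B$ is used to decide controllability by Bullo and Lewis (2005). Quadratic terms are used to produce motion by Bressan and Rampazzo (2010) and Beauchard and Pozzoli (2026). They appear as obstructions, when the linearization is uncontrollable, in Beauchard and Marbach (2018). For polynomial lower bounds on small-time controllable sets, see Marbach (2026, Section 4.7).

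The constructions below use dilations, as in Sussmann (1987), and the return and power series methods presented in Coron (2007). The contribution here is the two-sided formula (4), uniform in $T$ and $U$, and the resulting comparison with all linear laws.

## 2. THE SPEED LIMIT

We first prove the upper bound in Theorem 1. The implied constants in the estimates along motions below stay bounded as $\varepsilon$ decreases.

Choose a smooth invertible matrix $E(q)$ with $E(0)=\mathrm{Id}$ and $E(q)G=Y(q)$. In the variables $q$ and $v=E^{-1}\dot q$, equation (3) becomes

$$\dot q=E(q)v,\qquad \dot v=F(q)+N(q)(v,v)+G\big(u+C(q)E(q)v\big). \tag{6}$$

Here $F=E^{-1}F_0$ and $N(v,v)=-E^{-1}\big(\Gamma(Ev,Ev)+DE[Ev]\,v\big)$. Hence

$$F(q)=Aq+O(|q|^2),\qquad N(0)(Gb,Gb)=B(b).$$

Let $\pi_i$ be the Euclidean projection onto $D_i^\perp$. For $i\ge1$ we have $\pi_iG=0$ and $\pi_iA=\pi_iA\pi_{i-1}$. From now on we write

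$$a=UT^2 .$$

**Lemma 1.** *Let a motion start from rest with $|q(0)|=r$ and stay in the operating range. Put*

$$\ell^2=T\int_0^T|v|^2dt,\qquad \Delta_i=\max_{[0,T]}|\pi_i(q(t)-q(0))| .$$

*Then $\Delta_i\lesssim T^{2i}\ell+\ell^2+r^2+T^2r$ for $0\le i<\nu$.*

*Proof.* Since $\int|v|\le\ell$, we have $\Delta_0\lesssim\ell$ and $|q|\lesssim r+\ell$. For $i\ge1$, equation (6) gives

$$|\pi_i\dot v|\lesssim r+\Delta_{i-1}+|q|^2+|v|^2 .$$

Hence $T|\pi_iv|\lesssim T^2r+T^2\Delta_{i-1}+\ell^2$. Also $\int|\dot q-v|\lesssim\int|q||v|\lesssim r^2+\ell^2$. Therefore

$$\Delta_i\lesssim T^2\Delta_{i-1}+\ell^2+r^2+T^2r,$$

and the claim follows by induction. ∎

**Lemma 2.** *If $a$ is small, $|u|\le U$ and $|x(0)|\le\varepsilon$, then $T|v(t)|\lesssim a+T|x(0)|$ for $t\le T$, as long as $q$ stays in the operating range.*

*Proof.* Let $S(t)=T\max_{[0,t]}|v|$. Then $|q|\lesssim|x(0)|+S$, and (6) gives

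$$S\lesssim a+T|x(0)|+TS+S^2 .$$

The function $S$ is continuous and $S(0)\lesssim T|x(0)|$. For small $a$ and $T$ it therefore stays small, and the last two terms can be absorbed. ∎

Now consider a good motion starting from rest at a point $q(0)\perp D_{\nu-1}$ with $|q(0)|=r$. Then $\Delta_{\nu-1}\ge r/2$. For small $\varepsilon$ and $T$, Lemma 1 gives

$$r\lesssim T^{2\nu-2}\ell+\ell^2. \tag{7}$$

We bound $\ell$ in two ways.

*The bound from the effort.* If $a$ is small, Lemma 2 gives $\ell\lesssim a+Tr$. By (7),

$$r\lesssim aT^{2\nu-2}+a^2=UT^{2\nu}+U^2T^4 .$$

If $a$ is bounded away from zero, the same inequality holds because $r\le\varepsilon$.

*The bound from the centrifugal force.* Write $d=d_-$. There is nothing to prove if $d=0$. Otherwise choose $\xi$ vanishing on $D_d$ with $\xi B$ positive definite, and put

$$p=\xi(v)+M\langle\pi_1q,\pi_1v\rangle .$$

Neither the input nor the friction appears in $\dot p$. At $q=0$, the part of $\dot p$ that is quadratic in $v$ equals

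$$\xi N(0)(v,v)+M|\pi_1v|^2 .$$

The first term is positive definite on $\ker\pi_1=D_1$, so the sum is positive definite for large $M$. Fix such an $M$. For small $\varepsilon$ the quadratic part stays uniformly positive on the operating range. The remaining terms of $\dot p$ are $\xi Aq+O(|q|^2)$, and $\xi A$ vanishes on $D_{d-1}$. Thus, for some constant $\eta>0$,

$$\dot p\ge\eta|v|^2-O\big(|\pi_{d-1}q|+|q|^2\big).$$

We have $p(0)=0$ and $|p(T)|\lesssim r$. Integrating and applying Lemma 1, we get

$$\ell^2\lesssim Tr+T^2(r+\Delta_{d-1}+\ell^2)\lesssim Tr+T^{2d}\ell+T^2\ell^2 .$$

So $\ell^2\lesssim Tr+T^{4d}$. Since $d\le\nu-1$, inequality (7) gives $r\lesssim T^{4d}+\ell^2\lesssim T^{4d}+Tr$. Hence $r\lesssim T^{4d}$, which completes the upper bound.

## 3. THE CONTROL LAWS

### Steering to rest

Put $\Pi_i=\pi_{i-1}-\pi_i$ and

$$\Lambda_T=\sum_{i=1}^{\nu}T^{2i-2}\Pi_i .$$

This operator acts on both components of a state. For an amplitude $h>0$, substitute

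$$t=T\tau,\qquad q=hX_1,\qquad v=hX_2/T,\qquad u=hw/T^2 .$$

Equation (6) becomes

$$X_1'=EX_2,\qquad X_2'=T^2h^{-1}F+hN(X_2,X_2)+G(w+TCEX_2), \tag{8}$$

with coefficients evaluated at $hX_1$. The right side is smooth in $(h,T)$, including at $h=0$ and $T=0$. Let $(X(0),w)$ range over a bounded set, with $w$ in a finite-dimensional space of smooth functions. For small $h$,

$$X(1)=M_TX(0)+L_Tw+h\,\Psi(X(0),w,h,T). \tag{9}$$

Here $\Psi$ is smooth, and $M_T,L_T$ are the solution maps of the linear system obtained at $h=0$.

The blocks of $\Lambda_T^{-1}T^2A\Lambda_T$ are $T^{2(l-i+1)}\Pi_iA\Pi_l$, and they vanish if $l<i-1$. So the linear system, conjugated by $\Lambda_T$, depends polynomially on $T$. At $T=0$ it is

$$X_1'=X_2,\qquad X_2'=A^\flat X_1+Gw,\qquad A^\flat=\sum_{i<\nu}\Pi_{i+1}A\Pi_i . \tag{10}$$

This system is controllable, because $\Pi_{i+1}A$ maps $\operatorname{Im}\Pi_i$ onto $\operatorname{Im}\Pi_{i+1}$. Consequently

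$$\widetilde M_T=\Lambda_T^{-1}M_T\Lambda_T,\qquad \widetilde L_T=\Lambda_T^{-1}L_T$$

extend smoothly to $T=0$. For small $T$, the map $\widetilde L_T$ has a right inverse $J_T$ that is smooth in $T$ and takes values in a fixed finite-dimensional space.

*First manoeuvre.* Take $h=\eta T^{2\nu-2}$, $X(0)=\Lambda_T\zeta$ and $w=J_Tk$. By (9), the condition $X(1)=0$ reads

$$\widetilde M_T\zeta+k+\eta\,T^{2\nu-2}\Lambda_T^{-1}\Psi=0 .$$

The left side is smooth in $(k,\zeta,\eta,T)$. The implicit function theorem gives a bounded solution $k$ for all small $\zeta,\eta,T$. Thus, whenever $h/T^{2\nu-2}$ is small, a ball of radius $\asymp hT^{2\nu-2}$ can be steered to $0$ in time $T$.

*Second manoeuvre.* Write $d=d_+$. The vectors $\pi_{d+1}B(b)$ generate $D_{d+1}^\perp$ as a convex cone. Otherwise a separating covector would contradict the definition of $d_+$. Choose finitely many $b_l$ whose images already generate it. If $d=\nu-1$, none are needed.

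List each $b_l$ twice. Assign to one copy a time $\tau_l$ near $1/3$, and to the other a time near $2/3$, with all times distinct. Put

$$e_l=\big((1-\tau_l)B(b_l),\,B(b_l)\big).$$

The projections of the $e_l$ generate $D_{d+1}^\perp\times D_{d+1}^\perp$ as a convex cone. Indeed, this holds when the times are exactly $1/3$ and $2/3$, and it is an open condition.

Take functions $\chi_l$ with disjoint supports in $(0,1)$ and $\int\chi_l'^2=1$, each a derivative of order $2\nu$ of a smooth bump that is even about $\tau_l$. For positive numbers $\lambda_l$ put

$$\varphi=\sum_l\sqrt{\lambda_l}\,b_l\chi_l,\qquad w_\lambda=\varphi'' .$$

The kernel of the integral operator $\widetilde L_0$ is a polynomial of degree less than $2\nu$. Hence $\widetilde L_0w_\lambda=0$.

Set $T=0$, $X(0)=0$ and $w=w_\lambda$ in (8), and expand in $h$. The leading term is $(G\varphi,G\varphi')$. The coefficient $X^{(1)}$ of $h$ satisfies

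$$(X^{(1)}_1)'=X^{(1)}_2+DE(0)[G\varphi]\,G\varphi',\qquad (X^{(1)}_2)'=B(\varphi').$$

On each support, the term containing $DE$ is a constant vector times $\chi_l\chi_l'$, so its integral vanishes. Therefore

$$\Psi(0,w_\lambda,0,0)=\sum_l\lambda_le_l . \tag{11}$$

Now take $h=\eta T^{2d}$, $X(0)=h\zeta$ and

$$w=(\mathrm{Id}-J_T\widetilde L_T)w_\lambda+\eta J_T\big(T^{2d}\Lambda_T^{-1}k\big),\qquad k\in D_{d+1}\times D_{d+1}.$$

On $D_{d+1}$ the operator $T^{2d}\Lambda_T^{-1}$ is polynomial in $T$, so $w$ is smooth in all the parameters. By construction $L_Tw=hk$ exactly. The condition $X(1)=0$ becomes

$$M_T\zeta+k+\Psi(h\zeta,w,h,T)=0 .$$

At $\zeta=0$ and $\eta=T=0$, the left side is $k+\sum\lambda_le_l$, by (11). This linear map of $(k,\lambda)$ is onto, and it vanishes at a point with all $\lambda_l>0$. The implicit function theorem gives a nearby solution for all small $\zeta,\eta,T$. Thus, whenever $h/T^{2d_+}$ is small, a ball of radius $\asymp h^2$ can be steered to $0$ in time $T$.

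Both manoeuvres have $|q|\lesssim h$ and $|u|\lesssim h/T^2$. If $a\le T^{2\nu-2}$, use the first, with $h$ a small multiple of $a$. Otherwise use the second, with $h$ a small multiple of $\min(a,T^{2d_+})$. In either case we steer to rest, within the constraints, a ball of radius

$$\asymp\min\{T^{4d_+},\,aT^{2\nu-2}+a^2\}. \tag{12}$$

### Linear laws

The next lemma will also be used for matching laws.

**Lemma 3.** *Fix a Hurwitz matrix $H$. There are $\delta,\beta>0$ and a Euclidean norm $\|\cdot\|$ with the following property. Put $T_1=\beta T/(4\nu|\log T|)$. Suppose that state variables $X$ satisfy*

$$T_1|x|\lesssim h\|X\|\lesssim T_1^{2-2\nu}|x|,$$

*and that a closed loop, in the time $t/T_1$, satisfies $\|X'-HX\|\le\delta\|X\|$ for $\|X\|\le1$. Then $\|X\|$ decreases along the nonzero solutions in this set. Moreover, for small $T$ and all $t\ge T/2$,*

$$|x(t)|\le\tfrac12|\bar x|\quad\text{for every state }\bar x\text{ with }\|\bar X\|\ge\|X(0)\| .$$

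*Proof.* Take a quadratic Lyapunov norm for $H$. For small $\delta$ and $\beta$ we have $\|X(t)\|\le e^{-\beta t/T_1}\|X(0)\|$. If $t\ge T/2$, the factor is at most $T^{2\nu}$. So $|x(t)|\lesssim T^{2\nu}T_1^{1-2\nu}|\bar x|$, and this coefficient tends to zero with $T$. ∎

Choose $K_0$ so that $w=K_0X$ stabilizes (10), and let $H$ be the closed-loop matrix. Put

$$X=h^{-1}\Lambda_{T_1}^{-1}(q,\,T_1\dot q),\qquad u=hK_0X/T_1^2 .$$

This is a linear law, independent of $h$. The nonlinear terms of (3) are $O(|x|^2+|q||u|)$. Hence

$$X'=HX+O\big(T_1|X|+hT_1^{2-2\nu}|X|^2\big).$$

Let $h$ be a small multiple of $\min(T_1^{2\nu-2},UT_1^2)$. Then Lemma 3 applies, and the constraints on $q$ and $u$ hold on $\|X\|\le1$. This set contains a ball of radius $\asymp hT_1^{2\nu-2}$. Since $2\nu\le4\nu-4$, the lower bound in (5) follows.

Conversely, suppose that $u=Kx$ gives good motions from a ball of radius $r>0$. The derivative at $0$ of the time-$T$ map has norm at most $1/2$. So all $2n$ poles of the linearized closed loop have modulus at least $(\log2)/T$. Their product is the determinant of the closed-loop matrix. This is a polynomial of degree at most $m$ in $K$, because the input matrix has rank $m$. Therefore $\|K\|\gtrsim T^{-2n/m}$. The effort bound at $t=0$ gives $r\|K\|\le U$, which proves the upper bound in (5). The argument applies equally to laws that are linear in any other fixed coordinates.

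### Static feedback

We use the corollary to Theorem 1 of Ancona and Bressan (2007). It concerns a $C^2$ control system on Euclidean space with at most linear growth, a compact control set and convex velocity sets. Let $\mathcal T(x)$ be the minimal time to reach $0$, and let $\delta,\tau>0$. Then there is a piecewise constant feedback for which every Carathéodory solution starting at a point with $\mathcal T(x)\le\tau$ and $|x|\ge\delta$ reaches the ball of radius $\delta$ within time $\mathcal T(x)+\delta$. Such solutions exist.

**Lemma 4.** *Let $a$ be small and $r\le\varepsilon/2$. Suppose every state with $|x|\le r$ can be steered to $0$ in time $T/4$ with $|u|\le U$. Then $R_{\rm stat}(T,U)\ge r$.*

*Proof.* By Lemma 2, every motion from this ball with $|u|\le U$ satisfies $|q|<\varepsilon$ and $T|v|\le1$ up to time $T$. We may therefore cut off the equation outside a compact set and apply the quoted result.

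Take the linear law above and an open ellipsoid $\mathcal E=\{\|X\|<s\}$ with $s\le1$. Choose $\delta$ smaller than $T/4$ and than the inradius of $\mathcal E$. Use the linear law in $\mathcal E$ and the piecewise constant law elsewhere. Every solution from the ball enters $\mathcal E$ by time $T/2$ and stays there. Apply Lemma 3 from that time on, with $\bar x$ the original initial state. It gives $|x(T)|\le|x(0)|/2$. ∎

The order of (12) is unchanged if we replace $T$ by $T/4$ and cap $a$ at a small constant. Lemma 4 thus completes the proof of Theorem 1.

### Generic systems

**Lemma 5.** *The generic systems form an open dense set among the 2-jets of data with an equilibrium at the origin.*

*Proof.* The operator $A$ is $-\operatorname{Hess}V$ plus a term independent of the second derivatives of $V$. The Hessian is an arbitrary $g$-self-adjoint operator. The conditions on $\dim D_i$ hold for a large multiple of a suitable block tridiagonal Hessian. Since they are conditions of maximal rank, they hold on an open dense set.

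On this set the spaces $D_i$ vary continuously. A small perturbation cannot decrease $d_-$ or increase $d_+$. This proves openness.

Changing the derivatives of $Y$ along $D_1$ changes $B$ arbitrarily. It changes $A$ by an operator $A_1$ that vanishes on $\operatorname{Im}P$. Add $PA_1+(PA_1)^*$ to $\operatorname{Hess}V$. The total change of $A$ then has values in $D_1$ and does not affect any $D_i$. So $B$ may be varied freely with the $D_i$ fixed.

If $d_+\ge1$, let $\xi$ be a covector from its definition. Add $|b|^2e$ to $B(b)$, where $e$ is small and $\xi(e)>0$. The new system has $d_-=d_+$. ∎

*Proof of Theorem 2.* Inequality (5) is already proved. If $d=\nu-1$, the right side of (4) is comparable to $\min\{T^{4\nu-4},UT^{2\nu}\}$, which gives (i).

If $d<\nu-1$ and $U=T^{2d-2}$, then $R_{\rm stat}\asymp T^{4d}$ and $R_{\rm lin}\lesssim T^{2d-2+2n/m}$. Also $n/m>\nu-1\ge d+1$. This gives (ii).

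If $m=1$, one of the forms $\pm\xi B$ is always nonnegative, so $d_+=\nu-1$. If $m\ge2$, the annihilator of $D_{\nu-1}$ has dimension at most $m$, and the traceless quadratic forms on $\mathbb R^m$ have dimension at least $m$. Choose $B$ so that $\xi\mapsto\xi B$ embeds the first space in the second. Then $d_+<\nu-1$. One can also choose $B$ with $d_-=\nu-1$. Both conditions are open. ∎

## 4. SYSTEMS WITH TWO DEGREES OF FREEDOM

Let $n=2$ and $m=1$. Consider the integral curve of $Y_1$ through the equilibrium. Let $j$ be the order to which its geodesic curvature vanishes there. Put $j=\infty$ if the curvature is identically zero nearby. We exclude the remaining case, a curvature that vanishes to infinite order but not identically. It does not occur for analytic systems. The generic case is $j=0$.

**Theorem 3.** *There is $a_0>0$ such that the following hold for $UT^2\le a_0$.*

*(a) If $j$ is even or infinite, then*

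$$R\asymp R_{\rm stat}\asymp\min\{T^{2+2/(j+1)},\,UT^4\}.$$

*A law that is linear in the coordinates $(y,z)$ defined below achieves a radius $\gtrsim|\log T|^{-4}R$.*

*(b) If $j$ is odd, then*

$$R\asymp R_{\rm stat}\asymp UT^4+(UT^2)^{j+2},$$

*while $R_{\rm lin}\lesssim UT^4$ in any fixed coordinates.*

*(c) If $j=0$, then $R_{\rm mat}\gtrsim|\log T|^{-4}R$, even without the restriction on $U$. The matching law has a positive definite metric, a potential with a nondegenerate minimum, and nonincreasing energy.*

*Proof.* Choose a function $y$ with $y(0)=0$, $dy\ne0$ and $dy(Y_1)=0$. Put $z=dy(F_0)$. Controllability says that $dz(Y_1)\ne0$ at the origin, so $(y,z)$ are coordinates. In them,

$$\ddot y=z+\kappa\dot z^2+\kappa_1\dot y\dot z+\kappa_2\dot y^2,\qquad \ddot z=b_0u+O(|x|+|x|^2). \tag{13}$$

The coefficients are smooth functions of $(y,z)$, and $b_0\neq0$. The function $\kappa(0,z)=-dy(\nabla_{\partial_z}\partial_z)$ is a nonvanishing multiple of the geodesic curvature.

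Let $\omega>0$ solve $\partial_z\omega=-\kappa_1\omega$ with $\omega(y,0)=1$, and put $p=\omega\dot y$. Then

$$\dot p=\omega z+\omega\kappa\dot z^2+O(p^2),\qquad \omega\kappa=\kappa_*(z)z^j+O(|y|), \tag{14}$$

where $\kappa_*$ does not vanish. If $j=\infty$, omit all terms containing $\kappa_*$, and the term $a^{j+2}$ below.

*Upper bounds.* Take a good motion from rest with $q(0)\perp D_1$ and $|q(0)|=r>0$. Then $|y(T)-y(0)|\gtrsim r$. Put $W=T\max|p|$ and $Z=\max|z|$. We have $r\lesssim W$ and $|y|\lesssim W$. Lemma 2 gives $W\lesssim a+Tr$. Hence $r$, $W$, $Z$ and $T|\dot z|$ are all $\lesssim a$.

Integrating (14), we obtain

$$|Tp(t)-I(t)|\lesssim T^2Z+aW,\qquad I(t)=T\int_0^t\kappa_*(z)z^j\dot z^2\,dt' . \tag{15}$$

Since $|I|\lesssim a^{j+2}$, it follows for small $a_0$ that $r\lesssim W\lesssim aT^2+a^{j+2}$. This is the required bound for odd or infinite $j$.

If $j$ is even, then $I$ is monotone, so $|I(t)|\le|I(T)|$. Use (15) first at $t=T$, where $T|p(T)|\lesssim Tr\lesssim TW$, and then at all $t$. After absorbing small multiples of $W$, we get

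$$W+|I(T)|\lesssim T^2Z .$$

In particular $|z(0)|\lesssim r\lesssim T^2Z$, so $|z(0)|\le Z/2$. By the Cauchy–Schwarz inequality,

$$|I(T)|\gtrsim\Big(\int_0^T|z|^{j/2}|\dot z|\,dt\Big)^2\gtrsim Z^{j+2}.$$

Thus $Z\lesssim T^{2/(j+1)}$, and $r\lesssim T^2Z\lesssim T^2\min(a,T^{2/(j+1)})$.

*Lower bounds.* For $h^{j+2}\le\rho\le h$ put

$$X=(y/\rho,\;T\dot y/\rho,\;z/h,\;T\dot z/h),\qquad u=hw/T^2,\qquad t=T\tau .$$

Then (13) becomes $X_1'=X_2$, $X_3'=X_4$ and

$$X_2'=\frac{hT^2}{\rho}X_3+\frac{h^{j+2}}{\rho}\kappa_*(0)X_3^jX_4^2+O(h),\qquad X_4'=b_0(0)w+O(h+T).$$

The errors vanish at $(X,w)=0$, and the bounds on them hold in $C^1$ on bounded sets.

We use the following consequence of the inverse function theorem. Suppose that the end point $X(1)$ of a limit system, started at $0$, vanishes for some input and is a submersion there in finitely many input parameters. Then every $C^1$-close system can be steered to $0$ from a fixed ball, with $X$ and $w$ uniformly bounded. In the original variables this gives a radius $\asymp\rho$, with $|u|\lesssim h/T^2$ and $|q|\lesssim h$.

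Let $\eta$ be a small constant. First take $\rho=hT^2$ and $h\le\eta T^{2/(j+1)}$. The limit system is a chain of four integrators, which is controllable. We obtain the radius $hT^2$.

For odd $j$, also take $\rho=h^{j+2}$ and $\eta^{-1}T^{2/(j+1)}\le h\le\eta$. The limit system now has $X_2'=\kappa_*(0)X_3^jX_4^2$. Let $\chi\ge0$ be a nonzero even bump supported in $(-1/8,1/8)$. Choose $w$ so that

$$X_3=\sum_{l=1}^3(-1)^l\lambda_l^{1/(j+2)}\chi(\tau-l/4).$$

Then $(X_3,X_4)(1)=0$, and $(X_1,X_2)(1)$ is a fixed nonzero multiple of $\sum(-1)^l\lambda_l(1-l/4,\,1)$. This map of $\lambda$ has rank two and vanishes at $(1,2,1)$. Adding an affine function of $\tau$ to $w$ moves $(X_3,X_4)(1)$ freely. So the end point map is a submersion, and we obtain the radius $h^{j+2}$.

For (a), take $h$ a small multiple of $\min(a,T^{2/(j+1)})$ in the first construction. For (b), take $h$ a small multiple of $a$. Use the second construction if it applies, and otherwise the first with $\eta^2h$ in place of $h$. Lemma 4 turns these bounds into bounds for $R_{\rm stat}$.

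For the linear law in (a), use the first scaling with $T_1$ in place of $T$, and stabilize the chain of integrators by $w=K_0X$. Lemma 3 gives a radius $\asymp T_1^2\min(UT_1^2,T_1^{2/(j+1)})$. The bound on linear laws in (b) is (5).

*Matching laws.* Let $j=0$. Divide $y$, $z$ and $t$ by $T_1^4$, $T_1^2$ and $T_1$, and keep the same letters. The system retains the form (13). Its coefficients now depend smoothly on $T_1$, including at $T_1=0$, where $\kappa$ is the nonzero constant $\kappa(0)$ and $\kappa_1=\kappa_2=0$. Put

$$\Omega=\kappa\,dz^2+\kappa_1\,dy\,dz+\kappa_2\,dy^2 .$$

We apply the $\lambda$-method of Auckly *et al.* (2000), with $T_1$ as a parameter. We seek a vector field $\Xi=\sigma\partial_y+\mu\partial_z$ and data satisfying

$$\widehat g(\Xi,\cdot)=dy,\qquad L_\Xi\widehat g=2\Omega,\qquad \Xi\widehat V=-z,\qquad dy(\widehat c)=0. \tag{16}$$

The first two conditions say that $\Omega$ is the $\widehat g$-Hessian of $y$. So (16) makes the $y$-component of (2) agree with the first equation of (13). The $z$-component then defines $u$.

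First solve $d\sigma=2\Omega(\Xi,\cdot)$, that is,

$$\sigma_z=\kappa_1\sigma+2\kappa\mu,\qquad \sigma_y=2\kappa_2\sigma+\kappa_1\mu .$$

Eliminating $\mu$ leaves a linear first order equation for $\sigma$, for which $y=0$ is noncharacteristic. Prescribe $\sigma(0,z)=1-2\kappa(0)z$. At $T_1=0$ this gives $\mu=-1$.

Near the origin $\Xi$ is transverse to $y=0$. On that line prescribe

$$\widehat g(\Xi,\cdot)=dy,\qquad \widehat g(\partial_z,\partial_z)=1,\qquad \widehat V=z^2 .$$

Solve the second and third equations of (16) along the flow of $\Xi$. The first equation persists, because

$$L_\Xi\big(\widehat g(\Xi,\cdot)-dy\big)=2\Omega(\Xi,\cdot)-d\sigma=0 .$$

Finally put $\widehat c(v)=\widehat g(v,\partial_z)\,\partial_z$, which makes the energy nonincreasing.

These data are smooth in $(y,z,T_1)$ on a fixed neighborhood, and $d\widehat V(0)=0$. At the origin and at $T_1=0$, the basis $(\Xi,\partial_z)$ is $\widehat g$-orthonormal. In this basis

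$$D^2\widehat V=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad \widehat c=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The Hessian is positive definite. The linearized closed loop $H$ has characteristic polynomial $s^4+s^3+3s^2+s+1$, which is Hurwitz.

In the rescaled state $X$ we therefore have $X'=HX+O(T_1|X|+|X|^2)$ and $|u|\lesssim|X|$. Restrict to a Lyapunov ellipsoid whose size is a small multiple of $\min(1,U)$, and normalize that size to $1$. Lemma 3 gives a radius $\asymp T_1^4\min(1,U)$. By Theorem 1, $R\asymp T^4\min(1,U)$ for all $U$. This proves (c). ∎

## 5. THE BALL AND BEAM SYSTEM

In the model of Andreev *et al.* (2000a), $s$ is the position of the ball and $\alpha$ is the angle of the beam. The servo friction acts in the actuated direction. We assume that the linkage is not at a dead point when the beam is level, so that $\alpha$ is a coordinate. The unactuated equation is

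$$\ddot s+\ddot\alpha-\tfrac52s\dot\alpha^2+\sin\alpha=0. \tag{17}$$

At the equilibrium $s=s_0$, $\alpha=0$, take $y=s+\alpha-s_0$ and $z=-\sin\alpha$. On $y=0$ we find

$$\kappa=\frac{5(s_0-\alpha)}{2\cos^2\alpha}.$$

If $s_0\ne0$, then $j=0$ and

$$R(T,U)\asymp T^4\min(1,U).$$

Both linear laws and matching laws come within a factor of order $|\log T|^4$ of this optimum. If the ball is to be held at the pivot, then $j=1$, and Theorem 3(b) applies instead.

For this system the speed limit also has an explicit form with no smallness assumption. Suppose the ball is moved by $\Delta s$ between two equilibria with level beam, and $s\ge s_{\min}>0$ throughout. Then, whatever the torque,

$$T^4\ge30\,s_{\min}|\Delta s| .$$

To see this, put $I=\int_0^T|\alpha|$. Integrating (17) gives $\frac52\int s\dot\alpha^2=\int\sin\alpha\le I$. Since $\alpha$ vanishes at both ends, $I^2\le\frac{T^3}{12}\int\dot\alpha^2$. Hence $I\le T^3/(30s_{\min})$. Finally $|\Delta s|=|\int(T/2-t)\ddot y\,dt|\le TI$.

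For comparison, the inverted pendulum cart has the unactuated equation

$$\ddot\theta+b\cos\theta\,\ddot s-\sin\theta=0,$$

where $s$ is now the position of the cart. Put $y=bs+\int_0^\theta\sec\varphi\,d\varphi$. Then $\ddot y=\tan\theta\,(1+\dot\theta^2\sec\theta)$, so $j=1$. For $UT^2\le a_0$,

$$R_{\rm stat}\asymp UT^4+U^3T^6,\qquad R_{\rm lin}\lesssim UT^4 .$$

With $U=a_0T^{-2}$, nonlinear feedback handles a ball of fixed radius as $T\to0$. The radius for any linear law within the same effort bound is $O(T^2)$.

Andreev *et al.* (2000b) report that the linear law did better in their ball and beam experiment, that a matching law did better on the cart, and ask what distinguishes such systems. The results above separate the two devices in the same way. They are asymptotic, however, and do not rank the particular laws that were tested.

## 6. CONCLUSION

For short settling times, formula (4) gives the best combination of basin, time and effort for a generic system without unactuated friction. Whether nonlinear feedback can gain a power of $T$ over linear feedback is decided by the linearization and one quadratic form. For generic systems with two degrees of freedom, requiring the closed loop to have the form (2) costs at most a logarithmic factor.

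Three questions remain. The laws that realize the nonlinear gain here are discontinuous, and we have not shown that smooth or matching laws can realize it. We have not determined which logarithmic factors are necessary. Finally, friction in the unactuated directions changes the scaling and needs a separate analysis.
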